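\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Oh}{\widehat{O}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Broadcast over Local Broadcasts in Almost Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-message broadcast in the Broadcast-CONGEST model, where a node
transmits one word per round and all its neighbors hear that same word. There are
$k\le\mathrm{poly}(n)$ messages, each starting at one node of an unknown connected
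$n$-node network, and every node must learn all of them.

We give a randomized algorithm that, on every network and for every placement of the
messages, finishes with high probability within a factor $2^{O(\sqrt{\log n})}$ of the
optimum. The optimum ranges over protocols that know the network and may use network
coding. The bounds previously known for this model can exceed it by a polynomial factor.

The algorithm packs dominating trees of small diameter. It finds well-connected groups
of nodes by branching random walks, and joins these groups by short flows whose
endpoints may be shared among many groups. We also obtain a combinatorial parameter
that determines the optimal broadcast time up to the same factor.
\end{abstract}

\section{Introduction}
The CONGEST model \cite{peleg} limits the bandwidth of every link. In many systems the
limit sits at the node instead: a device has one transmitter, and whatever it sends
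reaches all its neighbors. This setting is described by the Broadcast-CONGEST model,
also called V-CONGEST \cite{cgk-podc}.

We ask how fast many messages can be spread through such a network when the nodes do
not know its topology. For CONGEST, this is now well understood. Paramonov and
Wattenhofer \cite{pw} matched the optimum on expanders up to polylogarithmic factors.
They asked for a graph parameter that governs the general case, and for an algorithm
that attains it. Emdin, Guerraoui and Paramonov \cite{egp-time,egp} supplied both.
These algorithms rely on a well-informed node being able to send different messages
over many edges at once.

We treat general graphs when nodes lack this ability. A node may then know every message
and still be able to pass on only a few. For the same reason, it cannot give individual
answers to neighbors that compete for its help. We show that the optimum can
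nevertheless be matched up to a subpolynomial factor.

\subsection{Model and Problem}
The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes, which have
distinct $O(\log n)$-bit identifiers. In each synchronous round, every node may transmit
one \emph{word} of at most $b=\Theta(\log n)$ bits, and all its neighbors receive it.
Local computation and private randomness are free. The nodes do not know $G$.

\begin{definition}[Multi-message broadcast]
There are $k$ messages of $b'=\Theta(\log n)$ bits each, where
$1\le k\le\mathrm{poly}(n)$. A \emph{placement} gives each message to exactly one node,
its \emph{holder}. Every node must learn all the messages.
\end{definition}

Several holders are essential here. With a single holder, $\Omega(k)$ rounds are needed
and pipelining on a BFS tree is optimal.

Let $\OPT$ be the least number of rounds of any protocol that is designed for the given
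graph and placement, and that succeeds with probability at least $2/3$ for all message
contents. Such a protocol may use shared randomness and arbitrary coding. An algorithm
that stays close to $\OPT$ on every instance is called \emph{universally optimal}
\cite{gkp,hwz}.

\subsection{Preliminaries and Notation}
We write $N(v)$ for the set of neighbors of $v$, $d(v)$ for its degree, $D$ for the
diameter of $G$, and $\ell=\lceil\log_2 n\rceil$. The notation $\Oh(\cdot)$ hides a
factor $2^{O(\sqrt{\log n})}$. With high probability (w.h.p.) means with probability
$1-n^{-c}$, where the constant $c$ can be made as large as desired. The letter $C$
stands for a sufficiently large constant, which may differ between occurrences.

A \emph{dominating tree} is a tree in $G$ that contains a neighbor of every node. The
\emph{weight} of a family of trees, or of node sets, is the largest number of its
members that contain one node.

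\begin{definition}
For positive integers $\lambda$ and $h$, the graph $G$ is
\emph{$(\lambda,h)$-connected} if all degrees are at least $\lambda$ and, for all nodes
$u\neq v$, there is a distribution on $u$--$v$ paths of length at most $h$ that uses
each other node with probability at most $1/\lambda$.
\end{definition}

This holds, for instance, if any two nodes are joined by $\lambda$ internally disjoint
paths of length at most $h$. For a broadcast instance, let $\theta$ be the least integer
$T$ such that no node holds more than $T$ messages and $G$ is
$(\lceil k/T\rceil,T)$-connected. Both conditions persist when $T$ grows, and
$D\le\theta$.

\subsection{Our Contribution}
Our main result is an almost universally optimal algorithm.

\begin{theorem}\label{thm:main}
There is a randomized Broadcast-CONGEST algorithm that, without knowledge of the
topology, solves multi-message broadcast on every connected graph and for every
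placement in $\Oh(\theta)\le 2^{O(\sqrt{\log n})}\cdot\OPT$ rounds w.h.p.
\end{theorem}

The algorithm forwards messages unchanged, although the optimum may use coding. The
inequality in Theorem~\ref{thm:main} comes from the following lower bound. Together, the
two theorems show that $\theta$ determines $\OPT$ up to a factor
$2^{O(\sqrt{\log n})}$.

\begin{theorem}\label{thm:lower}
Every instance satisfies $\OPT=\Omega(\theta)$.
\end{theorem}

Most of the work goes into a packing theorem. Its running time depends on the path
length $h$ and has no term polynomial in $n$ or $\lambda$.

\begin{theorem}\label{thm:packing}
Let $G$ be $(\lambda,h)$-connected, and let all nodes know $n$, $\lambda$ and $h$. In
$\Oh(h)$ rounds of Broadcast-CONGEST, w.h.p., the nodes can construct $\lambda$
dominating trees of diameter $\Oh(h)$ and weight $\Oh(1)$.
\end{theorem}

Our overhead is subpolynomial but not polylogarithmic. We do not know whether
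polylogarithmic overhead is possible in this model.

\section{Related Work}
\paragraph{Previous Work.}
Pipelining on a BFS tree takes $O(D+k)$ rounds in both models. The closest work in
Broadcast-CONGEST is by Censor-Hillel, Ghaffari and Kuhn \cite{cgk-soda,cgk-podc}. They
show that a graph of vertex connectivity $\kappa$ has a fractional dominating tree
packing of size $\Omega(\kappa/\log n)$, and they construct one distributively. This
gives broadcast in $\tilde O(\eta+(n+k)/\kappa)$ rounds when no node holds more than
$\eta$ messages. Their trees can have diameter about $n/\kappa$, so this bound can be
polynomially larger than $\OPT$ (Section~\ref{sec:gap}). Like them, we start from random
dominating sets and add nodes to connect them.

\paragraph{Broadcast in CONGEST.}
Ghaffari \cite{ghaffari} computed near-optimal schedules after $\tilde O(D+k)$ rounds of
preprocessing. Chandra et al.\ \cite{chandra} obtained universal optimality for
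$k=\Omega(n)$. Chuzhoy, Parter and Tan \cite{cpt} packed shallow spanning trees in
graphs with many short edge-disjoint paths, the edge version of our hypothesis.
Paramonov and Wattenhofer \cite{pw} lose a factor $O(\tau_{mix}\log^3n)$, where
$\tau_{mix}$ is the mixing time. Emdin, Guerraoui and Paramonov \cite{egp} lose
$O(\log^3 n)$ on all graphs. They repeatedly connect a set of terminals to a smaller one
by short flows. We follow this outline, but single nodes cannot be our terminals, and
our flows cannot be kept disjoint.

\paragraph{Short Flows.}
Haeupler, Hershkowitz and Saranurak \cite{hhs} compute flows of length $h$ in
$\mathrm{poly}(h,\log n)$ rounds of CONGEST. The paper \cite{egp} solves a penalized
relaxation in $\tilde O(h)$ rounds with Sherman's regularizer \cite{sherman}, and rounds
it with random tokens. Section~\ref{sec:flow} adapts their relaxation and rounding to
node capacities and local broadcast. Its iteration combines Sherman's regularizer with
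the extrapolation step of Chambolle and Pock \cite{cp}. As in \cite{jt}, it has no inner
loop.

\paragraph{Branching Walks and Sampling.}
Coalescing-branching (COBRA) walks \cite{dutta} were first used for tree packing in
\cite{pw}, where they cover a random graph. We use a variant on arbitrary graphs and
exploit the places where it \emph{stops} growing. We detect these places by min-hashing
\cite{broder,cohen}. We also use truncated flooding as in source detection \cite{lp},
and a sampled hierarchy as in \cite{tz}.

\section{Algorithm Overview}
We first reduce broadcast to tree packing. We then introduce the groups of nodes that
serve as terminals, and finally describe the packing algorithm.

\subsection{From Tree Packing to Broadcast}
\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorems~\ref{thm:lower} and~\ref{thm:packing}]
In $O(D)$ rounds the nodes elect a leader, build a BFS tree, and learn $n$, $k$ and the
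depth $D_0$ of the tree. Each holder tags its messages with unique names. The nodes
then make an attempt for each $T=D_0,2D_0,4D_0,\dots$.

An attempt runs Theorem~\ref{thm:packing} with $\lambda=\lceil k/T\rceil$ and $h=T$.
For each of its messages, a holder picks a random tree and hands the message to a
neighbor in that tree. Each tree pipelines its messages to its root and back down, and
every tree node transmits them. The attempt is cut off after $\Oh(T)$ rounds. The nodes
then check on the BFS tree whether everybody has $k$ messages.

Suppose $T\ge\theta$. Handing over the messages takes $O(T)$ rounds, and w.h.p.\ each
tree receives $O(T+\ell)$ of them. The trees have diameter $\Oh(T)$ and weight
$\Oh(1)$, so all of them finish within $\Oh(T)$ rounds. They are dominating, so the
attempt succeeds. The total time is $\Oh(\theta)$, and $\theta=O(\OPT)$.
\end{proof}

\subsection{Cores}
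From now on $G$ is $(\lambda,h)$-connected, and we may assume $h\le n$. Let $q$ be the
power of two with $\lambda/2<q\le\lambda$. The elements of the field $\mathbb F_q$ are
called \emph{colors}. For each color $c$ we maintain a node set $H_c$, which only ever
grows. Every node knows which of these sets contain it.

If the family $(H_c)$ has weight $W$, then one round in all the graphs $G[H_c]$ together
costs $O(W)$ rounds. Every node also overhears what its neighbors transmit in every
color. An \emph{$H_c$-path} is a path whose internal nodes lie in $H_c$. We write
$\dist_c$ for the distance in $G[H_c]$. When an argument of $\dist_c$ is a set $A$, it
stands for $A\cap H_c$.

Our terminals are large sets whose members are close to each other in \emph{every}
color. A path that starts anywhere in such a set can therefore be given any color.

\begin{lemma}\label{lem:cores}
Let $\lambda\ge C\ell^3$. In $O(\ell^2)$ rounds the nodes can compute $O(n\ell)$ named
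sets, called \emph{cores}, and initial sets $H_c$. Each core $A$ has a \emph{center}
$x$ with $A\subseteq N(x)$ and $|A|\ge d(x)/2$. Its members know its name and $d(x)$.
W.h.p.\ the family $(H_c)$ has weight $O(\ell^3)$, and the following hold for every
color $c$, with a fixed $r=O(\ell)$.
\begin{enumerate}
\item[(C1)] Any two members of a core are joined by an $H_c$-path of length at most $r$.
\item[(C2)] Every node has a neighbor $y\in H_c$ with $\dist_c(A,y)\le r$ for some core $A$.
\end{enumerate}
\end{lemma}

Cores may overlap, and cores with different names count as different.

\subsection{Packing Algorithm Description}\label{sec:alg}
Set
\[
\sigma=2^{\lceil\sqrt\ell\rceil},\quad K=C\sigma\ell,\quad P=\lceil C\sqrt\ell\,\rceil,\quad
L=4h+2,\quad R_i=11^i(2r+L+1),\quad \beta_i=\frac{7^{\,i-P}}{50}.
\]
For $0\le i\le P$ we have $K=\Oh(1)$, $1/\beta_i=\Oh(1)$ and $R_i=\Oh(h)$. If
$\lambda<C\ell^3/\beta_0^2$, then $\lambda=\Oh(1)$, and $\lambda$ copies of a BFS tree
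prove Theorem~\ref{thm:packing}. So assume $\lambda\ge C\ell^3/\beta_0^2$.

\begin{enumerate}
\item \textbf{Building the cores.} Run Lemma~\ref{lem:cores}. Initially all cores are
\emph{alive}.

\item \textbf{Connecting the cores.} Run phases $i=0,\dots,P-1$. In phase $i$, write
$R=R_i$ and $\beta=\beta_i$.
\begin{enumerate}
\item \emph{Ports.} Run a BFS of depth $R$ in each $G[H_c]$ from the members of the
living cores. Each node $v$ picks a reached neighbor, if it has one, as its \emph{port}
$p_c(v)$ for this phase.

\item \emph{Iterations.} Repeat the next three steps $M=\lceil CK\ell/\beta^2\rceil$ times.

\emph{Territories.} For $y\in H_c$, let $\Gamma_c(y,s)$ be the set of living cores $A$
with $\dist_c(A,y)\le s$. A node $v$ \emph{hears $A$ in color $c$} if its port $p_c(v)$
exists and
\[
A\in\Gamma_c(p_c(v),4R),\qquad |\Gamma_c(p_c(v),5R)|\le K .
\]
The \emph{territory} $I(A)$ consists of the nodes that hear $A$ in at least $\beta q$
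colors. A node hears at most $K$ cores per color, so it lies in at most $K/\beta$
territories.

\emph{Exits.} Each living core $A$ finds a set $F(A)\subseteq V\setminus I(A)$ of
\emph{exits}, together with short walks from $A$ to them (Lemma~\ref{lem:exits}).

\emph{Coloring.} Each node $z$ draws a fresh uniform color $\chi(z)$ and joins
$H_{\chi(z)}$. All nodes on walks that end at $z$ join $H_{\chi(z)}$ too.

\item \emph{Thinning.} Each living core stays alive with probability $1/\sigma$, as
decided and announced by its center. The leader broadcasts a random polynomial $\pi$
over $\mathbb F_q$ of degree less than $C\ell$. Simultaneously for all $c$, replace
$H_c$ by $H_c\cup H_{\pi(c)}$.
\end{enumerate}

\item \textbf{Extracting the trees.} Each node joins each $H_c$ with probability
$C\ell/\lambda$. The leader broadcasts $\lceil C\ell/\beta_0\rceil$ independent uniform
colors $s_j$. Put $H^*_c=H_c\cup\bigcup_j H_{c+s_j}$. Output a BFS tree of each
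$G[H_c^*]$, repeating some trees once so as to have $\lambda$ of them.
\end{enumerate}

Every step is given the fixed number of rounds that its analysis requires w.h.p.

\section{Proof}
\subsection{Proof Outline}
A walk from a core to a node outside its territory is likely to bring the core close to
one more living core, in the color that the walk receives. After enough iterations,
each core is close to more than $K$ living cores in almost every color. Most cores can
then be dropped, at the price of a constant factor in the distances. Dropping all cores
is impossible, so at some point a territory must contain nearly the whole graph. That
territory yields the trees.

The main difficulty lies in finding exits. Many cores may depend on the same few
outside nodes, so an exit must be allowed to serve arbitrarily many cores. It can do so
because it gives all of them the same color. But each core then needs many
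\emph{distinct} exits, and an exit lacks the bandwidth to tell each core that it is
being overused. In Section~\ref{sec:exits}, a territory solves this problem without any
help from its exits. That section assumes a flow lemma, which we prove last.

\subsection{Cores from Branching Walks}
\begin{proof}[Proof of Lemma~\ref{lem:cores}]
Let $t^*=\lceil160\ln n\rceil+2$ and $r=2t^*$. A \emph{trial} runs as follows. Each node
$v$ draws a uniform rank $\tau_0(v)\in\{1,\dots,n^3\}$. For $t=0,\dots,t^*-1$, every node
joins each of two sets $X_t,X'_t$ independently with probability $3\ln n/\lambda$. Each
node $x$ picks uniform neighbors $a\in N(x)\cap X_t$ and $a'\in N(x)\cap X_t'$. If one of
these sets is empty, it picks from $N(x)$ instead. It then computes and transmits
\[
\tau_{t+1}(x)=\min\{\tau_t(a),\tau_t(a')\}\qquad\text{and}\qquad \rho_t(x)=\tau_t(a).
\]
By symmetry, $a$ and $a'$ are independent uniform neighbors of $x$. They are also
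independent of the earlier steps.

Run $C\ell$ independent trials. Let $A_{x,t}$ be the set of $v\in N(x)$ with
$\tau_t(v)\ne\rho_t(x)$ in at most a tenth of them. Both $x$ and $v$ can evaluate this
condition. The set $A_{x,t}$ is a core if $|A_{x,t}|\ge d(x)/2$, and $x$ announces this
together with $d(x)$. W.h.p.\ all these empirical frequencies are within $1/20$ of the
true probabilities. Finally, with fresh randomness, each node joins each $H_c$ with
probability $C\ell^3/\lambda$. The weight bound follows from a Chernoff bound.

For the analysis, put $Z_0(v)=\{v\}$ and $Z_{t+1}(x)=Z_t(a)\cup Z_t(a')$. Thus $Z_t(x)$
is the set occupied after $t$ steps by a coalescing-branching walk from $x$, and
$\tau_t(x)$ is the least rank in it.

\emph{Property (C1).} Let $v\ne v'$ belong to $A_{x,t}$. In a trial,
$\tau_t(v)=\tau_t(v')$ holds with probability at least $1-2\cdot\frac3{20}=0.7$. With
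probability $1-o(1)$, the ranks are distinct and every neighborhood meets every sampled
set. If both events occur, then $Z_t(v)$ meets $Z_t(v')$. So $v$ and $v'$ are joined by a
path of length at most $2t$ whose internal nodes were sampled in the trial. Hence an
independent sample of density $O(\ell^2/\lambda)$ contains the interior of such a path
with probability at least $1/2$. The set $H_c$ can be coupled to contain $C\ell$
independent samples of this kind. A union bound over pairs and colors gives (C1).

\emph{Property (C2).} Let $f_t(v)=\E\ln|Z_t(v)|\in[0,\ln n]$ and
$e_t(x)=\Pr[\tau_t(a)\ne\tau_t(a')]$. For nonempty sets $Z,Z'$, put
$j=|Z\triangle Z'|/|Z\cup Z'|$. Their least ranks differ with probability at most $j$,
and
\[
\tfrac12\bigl(\ln|Z|+\ln|Z'|\bigr)\le\ln\frac{|Z|+|Z'|}{2}
=\ln|Z\cup Z'|+\ln(1-j/2)\le\ln|Z\cup Z'|-j/2 .
\]
The sets $Z_t$ are independent of the ranks, so
\begin{equation}\label{eq:growth}
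f_{t+1}(x)\ \ge\ \frac1{d(x)}\sum_{v\in N(x)}f_t(v)+\frac{e_t(x)}2 .
\end{equation}

Call $(x,t)$ \emph{stalled} if $e_t(x)\le1/40$. The quantity $e_t(x)$ is the average of
$\Pr[\tau_t(v)\ne\rho_t(x)]$ over $v\in N(x)$. For a stalled pair, at least half of these
probabilities are therefore at most $1/20$, and $A_{x,t}$ is a core. W.h.p.\ every core
meets every $H_c$.

If $(x,t)$ is not stalled, then \eqref{eq:growth} shows that at least a fraction
$1/(160\ln n)$ of the neighbors $v$ have $f_t(v)\le f_{t+1}(x)-1/160$. W.h.p.\ every
$H_c$ contains such a neighbor, and we move from $(x,t)$ to $(v,t-1)$. Start this descent
at any node with $t=t^*-1$. It reaches a stalled pair after at most $160\ln n$ moves, all
of which go to nodes of $H_c$. One more step reaches a core member in $H_c$. This proves
(C2).
\end{proof}

\subsection{Speaking to a Territory}
In this section and the next, we fix one iteration and condition on everything before
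it. We assume that (C1) holds and that $(H_c)$ has weight $\Oh(1)$.

\begin{lemma}\label{lem:territory}
In $\Oh(h)$ rounds, every node learns which territories contain it and each of its
neighbors. Suppose further that each living core $A$ has at most $2\lambda$ words, held
by distinct nodes of $A\cap I(A)$. Then in $\Oh(h)$ rounds, w.h.p., all nodes of $I(A)$
learn these words, for all $A$ simultaneously.
\end{lemma}

\begin{proof}
In each color, flood the names of the living cores for $5R$ steps. A node that has seen
more than $K$ names, or an overflow signal, sends only an overflow signal from then on.
By induction, after $s$ steps a node $y$ knows $\Gamma_c(y,s)$ or knows that this set has
more than $K$ elements. Every node overhears its ports, and so learns its territories.
It then transmits their at most $K/\beta$ names.

Let $\Lambda_c(y)$ be the largest of the sets $\Gamma_c(y,s)$, $s\le5R$, that has at most
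$K$ elements. If there is none, let it be empty. The holder $a$ of a word of $A$ picks
$C\ell/\beta$ random colors and transmits the word once for each of them. Then, in each
of $5R$ steps, every $y\in H_c$ transmits all words of color $c$ that it knows and that
belong to cores in $\Lambda_c(y)$. W.h.p.\ each core has $O(\ell/\beta)$ words in each
color, so a step costs $\Oh(1)$ rounds.

Let $v\in I(A)$. W.h.p.\ the word of $a$ has a color $c$ in which $v$ hears $A$. Let
$p=p_c(v)$, and take a shortest path in $G[H_c]$ from some $a'\in A$ to $p$. Prepend an
$H_c$-path of length at most $r$ from $a$ to $a'$. Every node $y\in H_c$ on the resulting
walk satisfies
\[
\dist_c(A,y)+\dist_c(y,p)\le4R+2r\le5R .
\]
Hence $\Gamma_c(y,\dist_c(A,y))\subseteq\Gamma_c(p,5R)$, which has at most $K$ elements.
It follows that $A\in\Lambda_c(y)$. So the word travels along the whole walk, and $v$
overhears it from $p$.
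\end{proof}

\subsection{Finding Distinct Exits}\label{sec:exits}
Call a living core $A$ \emph{global} if $|V\setminus I(A)|<\lambda/2$.

\begin{lemma}\label{lem:exits}
In $\Oh(h)$ rounds, the nodes can find for every living core $A$ a set
$F(A)\subseteq V\setminus I(A)$, and walks of length at most $L$ from members of $A$ to
all nodes of $F(A)$, with the following properties.
\begin{enumerate}
\item[(i)] W.h.p.\ each node lies on $O(K\ell^2/\beta)$ walks that do not end at it, and
one word per exit can be sent backwards along all walks in $\Oh(h)$ rounds.
\item[(ii)] If $A$ is not global, then $|F(A)|\ge\lambda/100$ with probability
$\Omega(1/\ell)$.
\end{enumerate}
\end{lemma}

Fix a living core $A$ with center $x$, and write $I=I(A)$. For $F\subseteq V\setminus I$
and $p\in[2^{-2\ell},1]$, define a directed network $\mathcal N(F,p)$. It has a source, a
sink, and two \emph{inner} vertices $v^-,v^+$ for each $v\in I$. Its arcs are:
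\begin{itemize}
\item a \emph{source arc} into $a^-$, of capacity $\lambda/d(x)\le1$, for each $a\in A\cap I$;
\item an arc $(v^-,v^+)$ of capacity $1$ for each $v\in I$;
\item an arc $(u^+,v^-)$ of capacity $1$ for each ordered pair of adjacent nodes $u,v\in I$;
\item an \emph{exit arc} with label $z$ from $u^+$ to the sink, of capacity $p$, for each
edge $uz$ with $u\in I$ and $z\notin I\cup F$.
\end{itemize}
The source arcs have total capacity at most $\lambda$. There is no bound on the total
flow over exit arcs that share a label.

A \emph{routing} $g$ gives nonnegative weights to source--sink walks of at most $L$ arcs,
and respects the capacities. Its \emph{profit} is $\sum_\omega g(\omega)(1-|\omega|/L)$.
Let $\Pi(F,p)$ be the largest profit of a routing.

\begin{lemma}\label{lem:flow}
Suppose that every living core has such a network, and that the nodes of its territory
know $F$ and $p$. In $\Oh(h)$ rounds, w.h.p., the nodes can run the following experiment
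in all these networks. Each source arc releases at most one token, with probability at
most its capacity. Different source arcs and their tokens behave independently, and each
token either reaches the sink within $L$ arcs or disappears. If $g(\omega)$ denotes the
probability that a token reaches the sink along $\omega$, then $g$ is a routing of profit
at least $\Pi(F,p)-\lambda/(40\ell)$. W.h.p.\ only $O(\ell)$ tokens use any arc
$(v^-,v^+)$.
\end{lemma}

A single run may send all its tokens to one exit, and deleting that exit makes little
progress. We therefore start with a tiny capacity $p$ and double it after every run.

\begin{proof}[Proof of Lemma~\ref{lem:exits}]
Let $J=2\ell$, $p_j=2^{j-J}$ and $F_0=\emptyset$. For $j=1,\dots,J$, run
Lemma~\ref{lem:flow} on $\mathcal N(F_{j-1},p_j)$. Form $F_j$ by adding to $F_{j-1}$ the
labels of all exit arcs that tokens have used. Each label is sent back along the walk of
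its token, and is then announced to $I$ by Lemma~\ref{lem:territory}. That lemma applies
because w.h.p.\ a run releases at most $2\lambda$ tokens.

Output $F(A)=F_J\cup(A\setminus I)$. The walks are those of the successful tokens, and
walks of length zero for the nodes of $A\setminus I$. A node lies in at most $K/\beta$
territories, each of which has $J$ runs. This gives (i).

We turn to (ii). If $|A\setminus I|\ge|A|/2$, then $|F(A)|\ge\lambda/4$ and we are done.
So assume $|A\cap I|\ge d(x)/4\ge\lambda/4$. We analyze the process in which all
transmissions and announcements succeed. The real process agrees with it w.h.p. Write
$\Pi_j=\Pi(F_j,p_j)$.

\emph{The last profit is large unless many exits were found.} Choose uniform nodes of
$A\cap I$ and of $V\setminus I$, and join them by a random path as in the definition of
$(\lambda,h)$-connectivity. Cut the path at its first node outside $I$. Any given node
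lies on it with probability at most $5/\lambda$, and any given source arc is used with
probability at most $4/d(x)$. Scaling this distribution by $\lambda/5$ therefore gives a
routing in $\mathcal N(\emptyset,1)$. It sends weight at most $1$ to each label, and its
walks have at most $2h+1=L/2$ arcs. Discarding the labels in $F_J$, we get
\begin{equation}\label{eq:last}
\Pi_J\ge\tfrac12\bigl(\lambda/5-|F_J|\bigr).
\end{equation}

\emph{The profit grows only when exits are found.} There are at most $n^2$ exit arcs, so
$\Pi_0\le1$. Let $g$ be the routing of run $j$, and let $m_j$ be its total weight on
labels outside $F_j$. Let $g'$ be the rest of $g$, and let $g''$ be an optimal routing in
$\mathcal N(F_j,p_j)$. The routings $g'$ and $g''$ use disjoint sets of exit arcs. Hence
$(g'+g'')/2$ is a routing in $\mathcal N(F_{j-1},p_{j-1})$. Since
$\Pi(F_{j-1},p_j)\ge\Pi_j$, this gives
\[
2\Pi_{j-1}\ \ge\ \Bigl(\Pi_j-\frac{\lambda}{40\ell}-m_j\Bigr)+\Pi_j .
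\]
Summing over $j$,
\begin{equation}\label{eq:sum}
\Pi_J\le1+\frac\lambda{40}+\frac12\sum_{j=1}^J m_j .
\end{equation}
Condition on the earlier runs, and let $w_z$ be the weight of $g$ on the label $z$. The
tokens are independent, so they miss $z$ with probability at most $e^{-w_z}$. Therefore
\[
\E\,m_j\le\sum_z w_ze^{-w_z}\le\sum_z(1-e^{-w_z})\le\E\,|F_j\setminus F_{j-1}| .
\]

Taking expectations in \eqref{eq:last} and \eqref{eq:sum} now gives
$\E|F_J|\ge\lambda/10-\lambda/40-1\ge\lambda/20$. Also $|F_J|\le2\lambda J$ w.h.p., and
$|F_J|\le n$ always. Hence $\Pr[|F_J|\ge\lambda/100]=\Omega(1/J)$.
\end{proof}

\subsection{Phases and Tree Packing}
The values of $\pi$ are only $u$-wise independent, for $u=C\ell$. We use the following
standard tail bound \cite{sss}. Let $X$ be a sum of $u$-wise independent indicators with
$\E X\le\mu$, where $\mu\ge2u$. Then $\E[X(X-1)\cdots(X-u+1)]\le\mu^u$, and so
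\begin{equation}\label{eq:tail}
\Pr[X\ge2\mu]\le(2/3)^u .
\end{equation}

\begin{lemma}\label{lem:weight}
W.h.p.\ the weight is $\Oh(1)$ throughout, and the algorithm takes $\Oh(h)$ rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exits}(i), the iterations of a phase add $O(MK\ell^2/\beta)=\Oh(1)$ to
the weight. This bound does not depend on the current weight. By \eqref{eq:tail},
thinning turns a weight bound $W\ge2u$ into $3W$. After all phases the weight is thus
$3^P\cdot\Oh(1)=\Oh(1)$. Step~3 adds $O(\ell)$ and multiplies by $O(\ell/\beta_0)$.

There are $\Oh(1)$ iterations in total, and each takes $\Oh(h)$ rounds. Since $D\le h$,
the leader's broadcasts also take $\Oh(h)$ rounds. The trees are built by running leader
election and BFS for $O(R_P)$ steps in each color.
\end{proof}

Let $(\mathrm I_i)$ be the following statement about the moment after $i$ phases:
\begin{quote}
For every node $v$ and all but at most $\beta_iq$ colors $c$, the node $v$ has a neighbor
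$y\in H_c$ with $\dist_c(A,y)\le R_i$ for some living core $A$.
\end{quote}
Property (C2) implies $(\mathrm I_0)$.

\begin{lemma}\label{lem:phase}
Assume $(\mathrm I_i)$, where $i<P$. Then w.h.p.\ some core is global in some iteration
of phase $i$, or $(\mathrm I_{i+1})$ holds.
\end{lemma}

\begin{proof}
Fix a living core $A$. Call a color $c$ \emph{open} for $A$ if at most $K$ living cores
$A'$ have $\dist_c(A,A')\le9R$, and \emph{closed} otherwise. Call $A$ \emph{active} if it
has at least $3\beta q$ open colors. Distances only shrink, so closed colors stay closed
during the iterations. Let $\nu_c$ be the number of living cores $A'$ with
$\dist_c(A,A')\le2R$, and put
\[
\Phi=\sum_c\min\{\nu_c,K+1\}\le(K+1)q .
\]
This potential never decreases during the iterations.

\emph{Exits have many useful colors.} Consider an iteration in which $A$ is active and
not global. For $z\notin I(A)$, call a color $c$ \emph{useful} if it is open for $A$, the
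port $p=p_c(z)$ exists, and $z$ does not hear $A$ in color $c$. There are at least
$3\beta q-\beta q-\beta q=\beta q$ useful colors.

Let $c$ be useful. If $\dist_c(A,p)\le4R$, then all cores in $\Gamma_c(p,5R)$ would be
within distance $9R$ of $A$. As $c$ is open, $z$ would hear $A$. Hence
$\dist_c(A,p)>4R$. By the choice of ports, some living core $A'$ has
$\dist_c(A',p)\le R$. It satisfies $\dist_c(A,A')>2R$, since otherwise (C1) would give
$\dist_c(A,p)\le2R+r+R\le4R$.

Now suppose that $z\in F(A)$ and $\chi(z)=c$. After the coloring step,
$\dist_c(A,A')\le L+1+R\le2R$. So $\nu_c$ increases, and it was at most $K$ because $c$
was open.

\emph{Active cores make progress.} With probability $\Omega(1/\ell)$ we have
$|F(A)|\ge\lambda/100\ge\beta q/2$. In that case, reveal the colors of
$\lfloor\beta q/2\rfloor$ exits one at a time. With probability at least $\beta/2$, each
of them draws a useful color that no earlier one drew. By a Chernoff bound, $\Phi$ then
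grows by at least $\beta^2q/12$ w.h.p.

Such an increase can happen at most $12(K+1)/\beta^2$ times. There are
$M\ge CK\ell/\beta^2$ iterations, so w.h.p.\ $A$ is inactive or global in one of them. We
take a union bound over the cores. If no core was ever global, then all cores are
inactive when thinning starts. Assume this from now on.

\emph{Thinning restores the invariant.} If $c$ is closed for $A$, then more than $K$
cores are within distance $9R$ of $A$ in color $c$. W.h.p.\ one of them stays alive, for
all such pairs $(A,c)$.

Fix a node $v$. For each color $c$ in which $v$ has a port, choose a core $A_c$ that was
alive in this phase and has $\dist_c(A_c,p_c(v))\le R$. Suppose that $\pi(c)$ is closed
for $A_c$. In $G[H_c\cup H_{\pi(c)}]$ we can then go from the port to $A_c$, cross $A_c$
by (C1), and continue to a surviving core. This takes at most $R+r+9R\le R_{i+1}$ steps.

The color $\pi(c)$ is open for $A_c$ with probability at most $3\beta$. By
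\eqref{eq:tail}, w.h.p.\ this happens for at most $6\beta q$ colors $c$. Together with the
colors that had no port, there are at most $7\beta q=\beta_{i+1}q$ exceptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
A core survives all phases with probability $\sigma^{-P}\le n^{-C}$, so w.h.p.\ none
does. Then $(\mathrm I_P)$ is false, because $\beta_P<1$. By Lemma~\ref{lem:phase},
w.h.p.\ some core $A$ was global in some iteration. The nodes need not know which one.
Let $I$ be its territory in that iteration.

The sets $H_c$ only grow. So at the start of Step~3, every $v\in I$ has at least
$\beta_0q$ colors $c$ in which some neighbor $y\in H_c$ satisfies $\dist_c(A,y)\le4R_P$.
W.h.p., for all $v\in I$ and all $c$, one of the colors $c+s_j$ is among them. Moreover,
every node has at least $\lambda/2$ neighbors in $I$. After the fresh sampling, w.h.p.\
it has a neighbor in $I\cap H_c$ for every $c$.

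Thus every node has a neighbor in $H_c^*$. In $G[H_c^*]$, every node is within distance
$4R_P+2$ of $A\cap H_c^*$. By (C1), this graph is connected and has diameter at most
$8R_P+4+r=\Oh(h)$. Lemma~\ref{lem:weight} bounds the weight and the running time.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds if node $v$ may transmit $u_v$ words per round, for
integers $1\le u_v\le\mathrm{poly}(n)$. Replace $v$ by a clique of $u_v$ copies, join the
cliques of adjacent nodes completely, and spread the messages of $v$ evenly over its
copies. The real network can simulate this graph. Conversely, suppose that the real
network has a $T$-round protocol. Then $v$ holds $O(u_vT)$ messages, which its copies can
exchange in $O(T)$ rounds. After that, every copy has the full view of $v$ and transmits
one of its words per round.
\end{remark}

\subsection{Short Flows by Local Broadcast}\label{sec:flow}
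\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Fix one network, with capacities $u_e$ and largest profit $\Pi$. Let $B$ be its incidence
matrix on the inner vertices, so that $(Bf)_v=\mathrm{in}(v)-\mathrm{out}(v)$. Each
column of $B$ has at most two nonzero entries. Let $c_e=1/L-1$ for source arcs and
$c_e=1/L$ for all other arcs. For $0\le f\le u$, define
\[
\cost(f)=\ip cf+\|Bf\|_1 .
\]
The arc loads $f^*$ of an optimal routing satisfy $Bf^*=0$, $\ip c{f^*}=-\Pi$ and
$\|f^*\|_1\le L\lambda$.

\emph{From a vector to tokens.} Given $f$, each source arc $e$ releases a token with
probability $f_e$. A token at an inner vertex $v$ takes the outgoing arc $e$ with
probability $f_e/\max\{\mathrm{in}(v),\mathrm{out}(v)\}$, and dies with the remaining
probability. It is dropped if it has used $L$ arcs without reaching the sink.

By induction on the number of steps, the expected number of traversals of each arc $e$ is
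at most $f_e$. So $g$ is a routing, and at most $\|Bf\|_1$ tokens die in expectation. The
bound for the arcs $(v^-,v^+)$ follows from a Chernoff bound. A token that uses $m$ arcs
contributes at least $1-m/L-\mathbf 1[\text{it dies}]$ to the profit, whatever its fate.
Hence the profit of $g$ is at least $-\cost(f)$.

A node transmits only those tokens that cross its arc $(v^-,v^+)$, naming the next node
each time. So a step of the tokens takes $\Oh(1)$ rounds in all networks together. It
remains to compute $f$ with $\cost(f)\le-\Pi+\lambda/(40\ell)$.

\emph{The iteration.} All operations on vectors, and the absolute value $|B|$, are taken
entrywise. Start with $f^0_e=n^{-5}\le u_e$ and $Q^0=y^0=y^{-1}=0$. Write $w^t=|B|f^t$. For
$t=0,\dots,N-1$, put
\begin{align*}
\gamma^t&=c+B^{\top}(2y^t-y^{t-1})+\tfrac12|B|^{\top}\bigl((y^t)^2-(y^{t-1})^2\bigr),\\
f^{t+1}&=\min\{u,\ f^t\exp(-\gamma^t/128)\},\qquad Q^{t+1}=Q^t+Bf^{t+1}.
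\end{align*}
Let $y^{t+1}$ be $Q^{t+1}/w^{t+1}$, clipped to $[-1,1]$ and rounded to $C\ell$ binary
digits. The output is $\bar f=\frac1N\sum_{t=1}^Nf^t$.

The update of an arc uses only the $y$-values at its ends, so both ends can maintain it.
In each step, a node therefore transmits just two numbers for each of its at most
$K/\beta$ territories. Note also that $|\gamma^t_e|\le8$, and hence $f^{t+1}\le2f^t$.

\emph{Convergence.} Put $\Delta^t=y^t-y^{t-1}$, $S_0=0$ and
$S_{t+1}=\ip{w^t}{(\Delta^{t+1})^2}$. Define
\[
\Psi_t=\ip{Q^t}{y^t}-\tfrac12\ip{w^t}{(y^t)^2},\qquad
U_t(f)=\ip{Bf}{\Delta^t}-\tfrac12\ip{|B|f}{(y^{t-1})^2}.
\]
For every $f$, these definitions give
\begin{equation}\label{eq:id}
\ip{\gamma^t}f=\ip cf+\ip{Bf}{y^{t+1}}+U_t(f)-U_{t+1}(f).
\end{equation}
Before rounding, $y^t$ maximizes $\ip{Q^t}y-\frac12\ip{w^t}{y^2}$ over the cube. We will
have $N=\mathrm{poly}(n)$, so all coefficients are polynomially bounded. Therefore, for
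every $y$ with entries in $[-1,1]$,
\begin{equation}\label{eq:max}
\Psi_t\ge\ip{Q^t}y-\tfrac12\ip{w^t}{y^2}+\tfrac12\ip{w^t}{(y-y^t)^2}-1/N ,
\end{equation}
where the last term pays for the rounding.

Write $\delta=f^{t+1}-f^t$. Apply \eqref{eq:max} with $y=y^{t+1}$, and then
\eqref{eq:id} with $f=f^{t+1}$. This yields
\begin{equation}\label{eq:step}
\ip c{f^{t+1}}+\Psi_{t+1}-\Psi_t\le\ip{\gamma^t}{f^{t+1}}+U_{t+1}(f^{t+1})-U_t(f^t)
+Y_t-\tfrac12S_{t+1}+\tfrac1N,
\end{equation}
where
\[
Y_t=-\ip{B\delta}{\Delta^t}-\tfrac12\ip{|B|\delta}{(y^{t+1})^2-(y^{t-1})^2}
\le\bigl\langle|B||\delta|,\ 2|\Delta^t|+|\Delta^{t+1}|\bigr\rangle .
\]
Use $|\delta_e|\,a\le16\delta_e^2/f^t_e+f^t_ea^2/64$ at each inner end of each arc,
together with $w^t\le2w^{t-1}$ for $t\ge1$. We obtain
\[
Y_t\le32\sum_e\frac{\delta_e^2}{f^t_e}+\frac{S_t}4+\frac{S_{t+1}}{32}.
\]

Let $\KL(f\|f')=\sum_e\bigl(f_e\ln(f_e/f'_e)-f_e+f'_e\bigr)$. The vector $f^{t+1}$
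minimizes $\ip{\gamma^t}f+128\,\KL(f\|f^t)$ over $0\le f\le u$. Its optimality condition
gives
\[
\ip{\gamma^t}{f^{t+1}-f^*}\le128\bigl(\KL(f^*\|f^t)-\KL(f^*\|f^{t+1})-\KL(f^{t+1}\|f^t)\bigr).
\]
Since $f^{t+1}\le2f^t$, we have $\KL(f^{t+1}\|f^t)\ge\frac14\sum_e\delta_e^2/f^t_e$. This
cancels the first term in the bound on $Y_t$. When we sum \eqref{eq:step} over $t$, the
terms $S_t$ have a nonpositive total. Also, \eqref{eq:id} gives
$\sum_t\ip{\gamma^t}{f^*}\le-N\Pi+\|f^*\|_1$. Altogether,
\[
N\ip c{\bar f}+\Psi_N\le-N\Pi+\|f^*\|_1+U_N(f^N)
+128\bigl(\KL(f^*\|f^0)-\KL(f^*\|f^N)\bigr)+1 .
\]

We bound the remaining terms. Taking $y=\mathrm{sign}(Q^N)$ in \eqref{eq:max} gives
$\Psi_N\ge N\|B\bar f\|_1-\|f^N\|_1-1$. Further,
\[
U_N(f^N)\le4\|f^N\|_1,\qquad
\KL(f^*\|f^N)\ge\tfrac12\|f^N\|_1-\|f^*\|_1,\qquad
\KL(f^*\|f^0)\le5\|f^*\|_1\ln n+1 .
\]
The total coefficient of $\|f^N\|_1$ is negative, so
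$\cost(\bar f)\le-\Pi+O(L\lambda\ell/N)$. The choice $N=CL\ell^2=\Oh(h)$ completes the
proof.
\end{proof}

\section{The Surrounding Terrain}
We now justify the parameter $\theta$, and then show that the earlier upper bounds can be
far from it.

\subsection{A Lower Bound that Allows Coding}
The proof is the cut-set argument of network coding \cite{acly}, applied over time.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=\OPT$ and $c_0=\lceil(b+1)/b'\rceil=O(1)$. Fix a node $v$. Build a network with
vertices $(x,t)$ for $0\le t\le T$ and $[x,t]$ for $1\le t\le T$, where $x\in V$. The
\emph{transmission arc} $(x,t-1)\to[x,t]$ has capacity $c_0$. The arcs $(x,t-1)\to(x,t)$,
and $[x,t]\to(y,t)$ for $y\in N(x)$, have infinite capacity. For each message with holder
$x$, add a unit arc from a common source to $(x,0)$. The sink is $(v,T)$.

Suppose that some cut has capacity at most $k-1$, and fix the random bits of the
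protocol. By induction on $t$, every node state on the sink side is determined by the
messages and transmissions whose arcs are cut. So the output of $v$ takes at most
$2^{b'(k-1)}$ values. For uniformly random contents, it is correct with probability at
most $1/2$, a contradiction.

Hence there is an integral flow of value $k$. It gives each message a walk of length at
most $T$ from its holder to $v$, and each node transmits on at most $c_0T$ of these
walks. This holds for every $v$. In particular, no node holds more than $c_0T$ messages.
It follows that $v$ receives at least $k-c_0T$ messages from its neighbors, so
$d(v)\ge k/(c_0T)-1$.

For nodes $u\ne v$, pick a uniform message, join its walks to $u$ and to $v$, and shorten
the result to a path. This path has length at most $2T$, and it uses any other node with
probability at most $2c_0T/k$.

Put $T'=4c_0T$. If $k\le T'$, then $G$ is $(1,T')$-connected. Otherwise
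$\lceil k/T'\rceil\le k/(2c_0T)\le k/(c_0T)-1$, so $G$ is
$(\lceil k/T'\rceil,T')$-connected. In both cases $\theta\le T'$.
\end{proof}

\subsection{The Earlier Bounds are not Enough}\label{sec:gap}
Arrange $n=s^2$ nodes in a square, and join two nodes if they share a row or a column.
Give one message to each node of the first row, so that $k=s$. In one round, each column
learns its own message. In a second round, every node transmits the message of its
column, and so every node learns all messages from its row. Thus $\OPT\le2$.

The vertex connectivity of this graph is $\kappa=2s-2$. Both $D+k$ and $(n+k)/\kappa$ are
therefore $\Theta(\sqrt n)$, whereas Theorem~\ref{thm:main} gives $n^{o(1)}$ rounds.

\section{Conclusion}
For multi-message broadcast in Broadcast-CONGEST, knowledge of the topology and network
coding are together worth at most a factor $2^{O(\sqrt{\log n})}$. Up to this factor, the
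broadcast time is determined by the initial load and by the supply of short paths with
low node congestion.

The superpolylogarithmic loss has a specific cause. An exit may be as far from the
nearest living core as any other node, so each phase multiplies distances by a constant.
This forces us to use few phases and to thin the cores heavily in each. It remains open
whether the loss can be reduced to a polylogarithmic factor, as in CONGEST, or whether it
separates the two models.

\end{document}
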